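# What Follows from an LTL Sahlqvist Formula? Frame Consequence on Transition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula of Linear-time Temporal Logic (LTL) is valid on a transition system if it holds on all paths, under all assignments of atoms to states. Each formula thus expresses a condition on directed graphs, and we ask when one such condition implies another. We prove that this is decidable whenever one of the two formulas is a Sahlqvist formula in the sense of Li and Belardinelli. On the other hand, there is a single axiom $G(c_1\vee\dots\vee c_k)\to\sigma$, with the $c_i$ atoms and $\sigma$ Sahlqvist, whose set of consequences is $\Pi^0_1$-complete. More generally, the consequences of a formula are decidable if it is a tautology or fails on all lassos with a long tail and a long cycle. Every other formula is valid on exactly the same lassos as some formula whose set of consequences is $\Pi^0_1$-complete. The results hold for local and global consequence, over finite and over arbitrary serial transition systems.

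## 1 Introduction

A modal formula can be read as a condition on frames: $\Box q\to\Box\Box q$, for example, says that the frame is transitive. Sahlqvist's theorem [14] gives two guarantees for a large class of formulas. The condition is first-order, and the modal formulas that follow from it can be effectively axiomatized. For arbitrary formulas the second guarantee fails badly, since Thomason [15] reduced second-order logic to modal frame consequence.

Li and Belardinelli [12] defined Sahlqvist formulas for LTL and studied their correspondents in a first-order language of paths. Their models are transition systems with atoms assigned to *states*. In such models an LTL formula also says something about the underlying directed graph. The Sahlqvist formula $p\to XFp$ is valid at a state iff every path from that state returns to it. The formula $F(p\leftrightarrow Xp)$ is valid on a finite system iff the system has no simple cycle of even length. So the second half of Sahlqvist's theorem raises a question of its own: which LTL formulas are valid on all transition systems that validate a given one?

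**Contribution.** A *lasso* is a finite chain of states, the tail, leading into a cycle. Call a formula *tame* if it is a tautology or is refuted on every lasso whose tail and cycle are both long enough. Tameness is decidable. All Sahlqvist formulas are tame, and so are all formulas without $X$. We prove the following for both local and global consequence.

1. Consequence between two formulas is decidable if at least one of them is tame (Theorem 4.4).
2. There is a Sahlqvist formula $\sigma$ such that the consequences of $G(c_1\vee\dots\vee c_k)\to\sigma$ form a $\Pi^0_1$-complete set. In particular, they cannot be effectively axiomatized (Theorem 5.6).
3. Every formula that is not tame is valid on the same lassos as a formula with a $\Pi^0_1$-complete set of consequences. Hence tameness is the weakest sufficient condition for decidability that depends only on the lassos validating the axiom (Theorem 5.7).

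The difficulty in (2) and (3) is that LTL axioms are very weak. They cannot require a transition to exist, and they share no labelling with the conclusion. Moreover, each non-tautology forbids, away from the initial state, all simple cycles of length divisible by some fixed number. We construct unlabelled grids in which every simple cycle has length $1$ modulo a prescribed number. In these grids a suitable formula can be satisfied in only one way, and this recovers the missing labels.

**Related Work.** We take the definition of Sahlqvist formulas from [12], but use none of its results. The minimal assignments of [12] are sets of paths, whereas we keep to sets of states. The two readings agree on lassos.

Quantification over sets of states is known as the *structure semantics* of propositional quantifiers, and is used in vacuity detection [1]. Under this semantics, satisfiability is undecidable for quantified LTL, by French [7], and for quantified CTL (see Laroussinie and Markey [11]). Model checking of quantified LTL is studied in [10]. These languages allow nested quantifiers and free atoms. Failure of local consequence is the satisfiability problem for the much smaller fragment $(\forall\bar p\,A\phi)\wedge(\exists\bar q\,E\neg\psi)$, with $\phi,\psi$ in LTL and no free atoms. We know of no earlier treatment of this fragment. The closest result on graphs seems to be that of Figueira and Romero [6]: containment of conjunctive regular path queries is undecidable under atom-injective semantics. There, edge labels and simplicity of paths are built into the semantics.

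Three of our ideas have precedents. Encoding a computation by listing the same objects twice is familiar from data words [2]. Lemma 4.3 adapts ideas of Johnson, Robertson, Seymour and Thomas [8], who related directed and undirected treewidth in Eulerian digraphs of bounded degree. Our grids were suggested by the role of planarity in the theory of digraphs without even cycles [13].

**Structure of the Paper.** Sec. 2 fixes the definitions and the classical results we use. Sec. 3 introduces tame formulas. Sec. 4 proves the decidability theorem, and Sec. 5 the two undecidability theorems.

## 2 Preliminaries: LTL on Transition Systems

We recall the syntax of LTL in Sec. 2.1 and define frame consequence in Sec. 2.2. In Sec. 2.3 we translate validity into monadic second-order logic (MSO).

### 2.1 LTL: Syntax

Formulas are built from atoms, $\top$ and $\bot$ with $\neg,\wedge,\vee,X,F,G,U$. A formula is *positive* if it contains no negation, and *negative* if it is the negation of a positive formula. A *boxed* formula is an atom preceded by a possibly empty sequence of $X$'s and $G$'s.

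**Definition 2.1 (Sahlqvist Formulas [12]).** Let $\eta$ range over boxed and negative formulas. The *untied* formulas are given by
$$\chi::=\eta\mid \eta\,U\chi\mid\chi\wedge\chi .$$
A *Sahlqvist formula* is a conjunction of negations of untied formulas.

Untied formulas are closed under $F$, read as $(\neg\bot)\,U$.

### 2.2 LTL: Semantics

A *transition system* $T=(S,\to)$ is a nonempty directed graph in which every state has a successor. A *subsystem* is a subgraph, not necessarily induced, with the same property. A *path* is an infinite sequence $w=w_0\to w_1\to\cdots$, and a *walk* is a finite one. A walk or cycle is *simple* if it repeats no state.

An *assignment* $h$ maps atoms to subsets of $S$. It turns each path $w$ into an infinite word, and $(T,h,w)\vDash\phi$ means that this word satisfies $\phi$. As usual, $F$, $G$ and $U$ include the present. A *tautology* is a formula true on all words.

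**Definition 2.2 (Frame Consequence).** A formula is *valid at* a state $s$ of $T$ if it holds on every path from $s$ under every assignment. Otherwise it is *refuted at* $s$. It is *valid on* $T$ if it is valid at every state.

We write $\phi\vDash_l\psi$ if $\psi$ is valid at every state, of any system, at which $\phi$ is valid. We write $\phi\vDash_g\psi$ if $\psi$ is valid on every system on which $\phi$ is valid.

Local consequence $\vDash_l$ implies global consequence $\vDash_g$. Validity at $s$ is inherited by every subsystem containing $s$.

### 2.3 Second-order Translation

We rely on three classical results.

* From an LTL formula one can compute an equivalent Büchi automaton [16]. Hence being a tautology is decidable, and each non-tautology is false on some word $uv^\omega$.
* From an MSO sentence on finite words one can compute an equivalent finite automaton [3].
* Given an MSO sentence on digraphs and a number $k$, one can decide whether the sentence has a finite model whose underlying undirected graph has treewidth at most $k$ [4].

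**Lemma 2.3.** *From $\phi$ one can compute an MSO formula $\mathrm{Val}_\phi(x)$ that defines, in every finite transition system, the states at which $\phi$ is valid.*

*Proof.* Consider the product of $(T,h)$ with a Büchi automaton for $\neg\phi$. Some path from $s$ falsifies $\phi$ under $h$ iff some accepting pair lies on a cycle and is reachable from an initial pair over $s$. An assignment is a tuple of sets of states, and so is a set of pairs. Reachability is expressed by quantifying over the sets of pairs closed under transitions. ∎

## 3 Tame Formulas for LTL

In this section we classify formulas by the lassos on which they are valid. We then show that Sahlqvist formulas fall on the tame side.

### 3.1 Lassos

For $m\ge0$ and $n\ge1$, the *lasso* $L_{m,n}$ is the system $0\to1\to\dots\to m+n-1\to m$. It refutes $\phi$ at $0$ iff $\phi$ is false on some word $uv^\omega$ with $|u|=m$ and $|v|=n$. Words of this form are closed under taking suffixes, so validity at $0$ is the same as validity on the lasso. They also have the corresponding form for $(m',n')$ whenever $m'\ge m$ and $n\mid n'$. Hence
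$$\text{if } L_{m,n}\text{ refutes }\phi,\ m'\ge m\text{ and } n\mid n',\text{ then } L_{m',n'}\text{ refutes }\phi. \tag{1}$$

**Definition 3.1 (Tame Formulas).** A *threshold* for $\phi$ is a number $K\geq1$ such that all $L_{m,n}$ with $m,n\ge K$ refute $\phi$. A formula is *tame* if it is a tautology or has a threshold.

**Lemma 3.2 (Lasso Lemma).**

1. *Tameness is decidable, and a threshold can be computed when there is one.*
2. *If $\phi$ is not tame, there are $N\ge2$ and $m_0\ge1$ such that $L_{m,n}$ validates $\phi$ whenever $\gcd(n,N)=1$, and refutes $\phi$ whenever $m\ge m_0$ and $N\mid n$.*

*Proof.* The lasso $L_{m,n}$ is first-order definable in the word $a^mb^n$. By Lemma 2.3, the language $\{a^mb^n: L_{m,n}\text{ validates }\phi\}$ is effectively regular. So we can compute $K,N\ge1$ such that, for $m,n\ge K$, validity on $L_{m,n}$ depends only on $m$ and $n$ modulo $N$. This proves the first claim.

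Suppose $\phi$ is not tame, and let $uv^\omega$ falsify it. Replace $N$ by $2N|v|$ and put $m_0=|u|+1$. The claim about refutation follows from (1). As $K$ is not a threshold, some $L_{m_1,n_1}$ with $m_1,n_1\ge K$ validates $\phi$. Given $m,n$ with $\gcd(n,N)=1$, choose $i,j\ge0$ with $m_1+iN\ge m$ and $n\mid n_1+jN$. Then $L_{m_1+iN,\,n_1+jN}$ validates $\phi$, and by (1) so does $L_{m,n}$. ∎

### 3.2 Sahlqvist Formulas

**Lemma 3.3.** *The following formulas are tame:*

1. *Sahlqvist formulas;*
2. *formulas without $X$;*
3. *formulas whose validity on lassos is first-order definable from $\to$ and its reflexive transitive closure.*

*Proof.* We need only consider non-tautologies.

(1) View words as assignments on $\mathbb N$. Suppose an untied formula $\chi$ holds at position $i$ under $h$. We claim that there is $g\subseteq h$, with every $g(p)$ finite or cofinite, such that $\chi$ holds at $i$ under every $h'$ with $g\subseteq h'\subseteq h$.

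A boxed formula says that its atom holds at one position or on a final segment, and we let $g$ record just that. For a negative formula the empty $g$ works, since positive formulas are monotone. For a conjunction, take the union. If $\eta\,U\chi'$ is witnessed at $j\ge i$, take the union of the assignments for $\chi'$ at $j$ and for $\eta$ at $i,\dots,j-1$. This proves the claim.

A Sahlqvist formula that is not a tautology is therefore false on an eventually constant word. So some $L_{m,1}$ refutes it, and (1) gives a threshold.

(2) Let $uv^\omega$ falsify the formula, with $u$ nonempty. Formulas without $X$ are invariant under repetition of letters [9], so $u$ and $v$ can be stretched to any greater lengths.

(3) For each quantifier rank, all lassos with $m$ and $n$ large enough are indistinguishable. Indeed, in the Ehrenfeucht–Fraïssé game one combines the usual strategy for long linear orders, on the tails, with the usual strategy for long cycles with a marked point. By (1), some of these lassos refute the formula, so all of them do. ∎

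On a lasso, paths can be identified with states. So the third item covers every formula with a correspondent in the first-order language of [12].

## 4 Decidability Theorem

In this section we decide the consequences of tame formulas. We first show that a counterexample can be traced by a walk that visits each state boundedly often. The main lemma then bounds its treewidth.

### 4.1 Finite Counterexamples

**Lemma 4.1.** *Let $\phi$ be a non-tautology, and let $\neg\psi$ have a Büchi automaton with $k$ states. Suppose $\phi$ is valid and $\psi$ is refuted at a state $s$ of $T$. Then there is a walk from $s$, visiting no state more than $2k$ times, whose states and transitions form a subsystem that refutes $\psi$ at $s$.*

*Proof.* Let $w$ be a path from $s$ that falsifies $\psi$ under $h$. Suppose every state occurs only finitely often on $w$. Let $t_0$ be the last occurrence of $w_0$, and $t_{i+1}$ the last occurrence of $w_{t_i+1}$. Then $w_{t_0}w_{t_1}\cdots$ is a path from $s$ without repetitions. Any word can be assigned to it, so $\phi$ is refuted at $s$, a contradiction.

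Hence some state occurs infinitely often. Consider an accepting run along $w$, as a path in the product of $(T,h)$ with the automaton. Some pair occurs infinitely often on it, so some reachable accepting pair lies on a cycle. Take a simple walk from the initial pair to this accepting pair, followed by a simple cycle through it. No pair is visited more than twice, and the projection to $T$ is the required walk. ∎

**Corollary 4.2.** *The relations $\vDash_l$ and $\vDash_g$ do not change if only finite systems are allowed. Both are in $\Pi^0_1$.*

*Proof.* If $\phi$ is a tautology and $\psi$ is not, some lasso is a counterexample. If $\phi$ is not a tautology, Lemma 4.1 shrinks any counterexample to a finite one. Validity on a finite system is decidable. ∎

### 4.2 Main Lemma

**Lemma 4.3 (Main Lemma).** *Let $\Delta$ be the digraph formed by the vertices and edges of a walk from $s$ that visits no vertex more than $d$ times. Suppose $\Delta$ contains no copy of a lasso $L_{m,n}$ with initial state $s$ and $m,n\ge K$. Then $\Delta$ has treewidth less than $8b$, where $b=(2K+1)d+1$.*

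*Proof.* For a set $Y$ of vertices, let $\mathrm{seg}(Y)$ be the number of maximal time intervals that the walk spends in $Y$. At most $2\,\mathrm{seg}(Y)$ edges have exactly one end in $Y$.

Call $C$ a *block* if there is a simple walk $s=v_0,\dots,v_r$ such that $C$ is the strongly connected component of $v_r$ in $\Delta-\{v_0,\dots,v_{r-1}\}$.

*Step 1: a block $C$ has $\mathrm{seg}(C)\le 2Kd+1$.* Between leaving $C$ and returning to it, the given walk must meet $\{v_0,\dots,v_{r-1}\}$. Let $v_i$ be the first such vertex that it meets. Then there is a simple walk from $v_r$ to $v_i$ that otherwise avoids $v_0,\dots,v_{r-1}$. Together with $v_0,\dots,v_r$, it forms a lasso with tail length $i$ and cycle length greater than $r-i$. So $i<K$ or $r-i<K$. This leaves at most $2K$ vertices $v_i$, each visited at most $d$ times.

*Step 2: splitting a block.* Suppose $|C|>1$. Both $\{v_r\}$ and $C\setminus\{v_r\}$ have $\mathrm{seg}\le b$. Let $C_1,\dots,C_t$ be the strongly connected components of the subgraph induced on $C\setminus\{v_r\}$, in topological order. While the walk stays in $C\setminus\{v_r\}$, the index of its component cannot decrease. Hence $\mathrm{seg}(C_i\cup\dots\cup C_t)\le b$ for all $i$.

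Each $C_i$ is again a block. Indeed, it is a strongly connected component of $\Delta-\{v_0,\dots,v_r\}$, and we can extend $v_0,\dots,v_r$ by a shortest walk inside $C$ from $v_r$ to $C_i$. In the same way, the whole vertex set has $\mathrm{seg}=1$, and its strongly connected components are blocks.

*Step 3: the decomposition.* Start from the whole vertex set. Split each union $C_i\cup\dots\cup C_t$ with $i<t$ into $C_i$ and the rest, and each non-singleton block into $\{v_r\}$ and the rest. We obtain a binary tree of sets, all with $\mathrm{seg}\le b$, whose leaves are the singletons.

Give the leaf $\{v\}$ the bag $\{v\}$. For an inner node with children $Y_1,Y_2$, let the bag consist of the ends of all edges that have exactly one end in $Y_1$ or exactly one end in $Y_2$. It has at most $8b$ elements. An edge between distinct vertices $u,v$ contributes to exactly the inner nodes that lie between the leaves $\{u\}$ and $\{v\}$. So every edge is contained in a bag, and the bags containing a given vertex form a subtree. ∎

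### 4.3 Decidability Theorem

**Theorem 4.4 (Decidability Theorem).** *There is an algorithm that, given formulas $\phi$ and $\psi$ of which at least one is tame, decides whether $\phi\vDash_l\psi$ and whether $\phi\vDash_g\psi$. In particular, this applies when one of them is a Sahlqvist formula.*

*Proof.* If $\psi$ is a tautology, both answers are yes. Assume it is not. If $\phi$ is a tautology, both answers are no. If $\phi$ is not tame, then $\psi$ has a threshold that is not a threshold for $\phi$. So some lasso validates $\phi$ and refutes $\psi$, and both answers are no.

In the remaining case, compute a threshold $K$ for $\phi$. If $\phi\nvDash_l\psi$, Lemma 4.1 gives a finite counterexample traced by a walk from $s$, with a computable bound $d$ on the number of visits. Since $\phi$ is valid at $s$, this system contains no lasso $L_{m,n}$ with initial state $s$ and $m,n\ge K$. Lemma 4.3 now shows that $\phi\nvDash_l\psi$ iff
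$$\forall x\exists y\,(x\to y)\ \wedge\ \exists x\,(\mathrm{Val}_\phi(x)\wedge\neg\mathrm{Val}_\psi(x))$$
has a finite model of treewidth less than $8((2K+1)d+1)$. This is decidable. For $\vDash_g$, add the conjunct $\forall x\,\mathrm{Val}_\phi(x)$. ∎

### 4.4 Example

Let $\phi$ be $p\to XFp$, and let $\psi$ be its substitution instance $(p\wedge Xq)\to XF(p\wedge Xq)$. Both are equivalent to Sahlqvist formulas, and both are valid on $L_{m,n}$ iff $m=0$. Yet $\phi\nvDash_l\psi$. Take two cycles $s\to a\to s$ and $s\to b\to s$. Then $\phi$ is valid at $s$, but the path $sa(sb)^\omega$ falsifies $\psi$ when $h(p)=\{s\}$ and $h(q)=\{a\}$. So lassos alone do not determine consequence.

By contrast, $\phi\vDash_g\psi$. If $\phi$ is valid on $T$, then every transition lies on a cycle, and every cycle contains all states from which it is reachable. No simple cycle can then have a chord. So $T$ is a disjoint union of cycles, and all its paths are periodic.

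## 5 Undecidability Theorem

In this section we reduce a tiling problem to frame consequence. Sec. 5.2 defines the axiom and extracts a tiling from any counterexample. Secs. 5.3 and 5.4 build a counterexample from a tiling, and Sec. 5.5 states the results.

Throughout, fix $N\ge2$ and a prime $\rho\ge5$ not dividing $N$, and put $M=N\rho$.

### 5.1 Pictures

A *tiling system* is a finite set $D$ of tiles, with relations $H,V\subseteq D^2$ and with subsets of *top*, *bottom*, *left* and *right* tiles. An $n\times m$ *picture* is an array $(d_{i,j})$ of tiles in which all pairs $(d_{i,j},d_{i,j+1})$ are in $H$ and all pairs $(d_{i,j},d_{i+1,j})$ are in $V$. We also require that $d_{i,j}$ is top iff $i=1$, bottom iff $i=n$, left iff $j=1$, and right iff $j=m$. A picture *begins with* $x\in D^+$ if $x$ is a prefix of its row-by-row reading.

After discarding pairs that occur in no picture, we may assume the following.

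* If $(d,d')\in H$, then $d$ is not right, $d'$ is not left, and they agree on being top and on being bottom.
* If $(d,d')\in V$, then $d$ is not bottom, $d'$ is not top, and they agree on being left and on being right.

Let $\mathsf{Halt}\subseteq\mathbb N$ be the halting set. The next lemma is the standard encoding of computations by tilings (see [5]).

**Lemma 5.1.** *There are a tiling system and a computable sequence of words $x_k\in D^+$ with the following properties. If $k\in\mathsf{Halt}$, then for all large enough $n$ and $m$ some $n\times m$ picture begins with $x_k$. If $k\notin\mathsf{Halt}$, no picture does.*

*Proof.* Take a deterministic machine with a one-way infinite tape that accepts $\mathsf{Halt}$ and, on accepting, idles on the first cell. Rows describe successive configurations on $m$ cells, and a head that leaves these cells disappears. A tile records the contents of a cell and of its neighbours, and which borders it touches. The relation $H$ checks overlaps, and that blanks are followed by blanks in the top row. The relation $V$ checks one step of the machine. Bottom left tiles must show the accepting state. The word $x_k$ describes the initial configuration on input $k$, up to the first blank. ∎

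We fix this tiling system.

### 5.2 Translation

We define a finite graph $\mathcal A$ whose walks alternate between two phases. Phase A is meant to list a picture row by row. Phase B is meant to list it column by column, going alternately up and down.

A *junction colour* is a tuple $c=(d,\epsilon,a,b)$ with $d\in D$, $\epsilon\in\{\uparrow,\downarrow\}$, $a,b\in\mathbb Z_M$ and
$$b-a\equiv\pm1\pmod\rho .$$
It gives two *main nodes* $c_A$ and $c_B$, with *potentials* $\pi(c_A)=a$ and $\pi(c_B)=b$. For $c=(d,\epsilon,a,b)$ and $c'=(d',\epsilon',a',b')$ there are the following *links*.

| Link | From, to | Condition |
|---|---|---|
| row link | $c_A,\ c'_A$ | $(d,d')\in H$; or $d$ is right and not bottom, and $d'$ is left and not top |
| down link | $c_B,\ c'_B$ | $\epsilon=\epsilon'={\downarrow}$ and $(d,d')\in V$ |
| up link | $c_B,\ c'_B$ | $\epsilon=\epsilon'={\uparrow}$ and $(d',d)\in V$ |
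| turn link | $c_B,\ c'_B$ | $(\epsilon,\epsilon')=(\downarrow,\uparrow)$ and both tiles are bottom; or $(\epsilon,\epsilon')=(\uparrow,\downarrow)$ and both are top |
| switch | $c_A,\ c_B$ | $\epsilon={\uparrow}$, and $d$ is bottom and right |
| switch | $c_B,\ c_A$ | $\epsilon={\uparrow}$, and $d$ is top and left |

For a large enough $\Lambda\ge2$, choose pairwise distinct lengths $\ell_e\in[\Lambda,2\Lambda)$ for the links $e$, with
$$\ell_e\equiv\pi(\text{target of }e)-\pi(\text{source of }e)\pmod M .$$
Let $\mathcal A$ result from replacing each link $e$ by a chain of $\ell_e$ edges through new *inner nodes*, the first of which is called $\iota_e$. The potential extends to all nodes so that each edge increases it by $1$. The nodes $c_A$ and $c_B$ have colour $c$, and each inner node is its own colour.

We use the set $\mathit{Col}$ of all colours as a set of atoms. A triple of colours is *bad* if it is not the sequence of colours of a walk in $\mathcal A$. Put
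$$\nu=\neg F\Big(\bigvee_{c\ne c'}(c\wedge c')\ \vee\bigvee_{(c,c',c'')\text{ bad}}(c\wedge Xc'\wedge XXc'')\Big),\qquad \gamma=\nu\wedge G\bigvee\mathit{Col}.$$

A path $w$ satisfies $\gamma$ iff each of its states has exactly one colour and its sequence of colours is that of an infinite walk in $\mathcal A$. Indeed, main nodes are never adjacent and inner nodes are determined by their colours, so the walks given by consecutive triples fit together. The infinite walk is unique, and we call it the *run* of $w$.

Let $Z$ be the set of junction colours whose tile is top and left. Let $\zeta$ be the disjunction of all colours other than the inner nodes of switches. With new atoms $p,q,p',q'$, define the positive formulas
$$\alpha=\bigvee_{e\text{ leaves }c_A}(c\wedge X\iota_e),\qquad \beta=\bigvee_{e\text{ leaves }c_B}(c\wedge X\iota_e),$$
$$\mathrm{Le}(p,p')=F\big(p\wedge\alpha\wedge(\zeta\,U(p'\wedge\alpha))\big),$$
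$$\mathrm{Ab}(p,q)=F\Big(\bigvee_{e\text{ down}}(p\wedge X\iota_e\wedge X^{\ell_e}q)\vee\bigvee_{e\text{ up}}(q\wedge X\iota_e\wedge X^{\ell_e}p)\Big).$$

Thus $\alpha$ and $\beta$ say that the run is at a main node of phase A and of phase B respectively. $\mathrm{Le}(p,p')$ says that, within some phase A, a $p$-state is listed no later than a $p'$-state. $\mathrm{Ab}(p,q)$ says that some phase B places a $p$-state directly above a $q$-state. Consider the following formulas.

* **(A1)** $G\big((p\wedge\bigvee Z)\to G(p\vee\bigvee(\mathit{Col}\setminus Z))\big)$
* **(A2)** $G\big((p\wedge\alpha)\to F(p\wedge\beta)\big)$
* **(A3)** $\big(\mathrm{Ab}(p,q)\wedge\mathrm{Ab}(p',q')\big)\to\big((\mathrm{Le}(p,p')\wedge\mathrm{Le}(q,q'))\vee(\mathrm{Le}(p',p)\wedge\mathrm{Le}(q',q))\big)$

The negation of $\nu\to(\mathrm{A1}\wedge\mathrm{A2}\wedge\mathrm{A3})$ can be written using only $\wedge$, $\vee$ and $F$, starting from boxed and negative formulas. Moving the disjunctions outwards gives a disjunction of untied formulas. So this implication is equivalent to a Sahlqvist formula $\sigma_N$.

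**Definition 5.2 (The Axiom).** Let $\phi_N=(G\bigvee\mathit{Col})\to\sigma_N$. It is equivalent to $\gamma\to(\mathrm{A1}\wedge\mathrm{A2}\wedge\mathrm{A3})$.

Next let $x=d_1\cdots d_k\in D^+$. Let $\delta_j$ be the disjunction of the junction colours with tile $d_j$, and let $r_1,\dots,r_k$ be new atoms. Define
$$I_j=\alpha\wedge\delta_j\wedge r_j\wedge X(\neg r_j\,U\beta)\wedge X\big((\neg\alpha\wedge\neg\beta)\,U I_{j+1}\big),$$
omitting the last conjunct when $j=k$, and put
$$\xi_x=\gamma\wedge\bigvee Z\wedge GF\alpha\wedge GF\beta\wedge I_1 .$$
The formula $I_1$ ensures that the first $k$ states listed in the first phase A carry $x$, and that none of them is listed again in that phase.

**Lemma 5.3.** *If no picture begins with $x$, then $\phi_N\vDash_l\neg\xi_x$.*

*Proof.* Suppose $\phi_N$ is valid at $s$ and a path $w$ from $s$ satisfies $\xi_x$. We keep the colours fixed and construct a picture beginning with $x$.

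*Step 1: a closed walk.* The run starts with a phase A, a switch, a phase B and a second switch. Let $u_1,\dots,u_\lambda$ and $v_1,\dots,v_\mu$ be the states at the main nodes of these two phases. The second switch ends at a state with colour in $Z$. By (A1) with $h(p)=\{s\}$, this state is $s$. So this part of $w$ is a closed walk, and its run is closed too.

If $u_i=u_{i'}$ with $i<i'$, the run is at the same node on both visits, and we delete the part between them. The atoms $r_j$ ensure that $i>k$. We treat repetitions among the $v_i$ in the same way. We may thus assume that the $u_i$ are distinct, that the $v_i$ are distinct, and that $u_1,\dots,u_k$ still carry $x$.

Repeating this closed walk forever gives a path from $s$ that satisfies $\gamma$. So it satisfies (A2) and (A3) for all values of $p,q,p',q'$.

*Step 2: rows.* We speak of states as top, bottom, left or right according to their tiles. The state $u_1$ is top and left, and $u_\lambda$ is bottom and right. Cut $u_1,\dots,u_\lambda$ into rows after each right state. By the definition of row links, neighbours within a row are $H$-related, and the left states are the first states of the rows. Likewise, the top states form the first row and the bottom states form the last. Let $m$ be the length of the first row.

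*Step 3: columns.* Put $f(v)=v'$ if phase B goes from $v$ to $v'$ by a down link, or from $v'$ to $v$ by an up link. The visit to $v_i$ in phase B is entered by one link and left by one link.

* If $v_i$ is marked $\downarrow$, it is left by a down link iff it is not bottom, and entered by one iff it is not top.
* If $v_i$ is marked $\uparrow$, it is entered by an up link iff it is not bottom, and left by one iff it is not top.

Hence $f$ is a bijection from the non-bottom $v_i$ onto the non-top $v_i$, and the tiles of $v$ and $f(v)$ are $V$-related.

We now assign singletons to $p,q,p',q'$. By (A2), every $u_i$ is among the $v_j$. By (A3), with $p,p'$ true at $v$ and $q,q'$ true at $f(v)$, both $v$ and $f(v)$ are among the $u_i$. So $f$ is a bijection from the non-bottom $u_i$ onto the non-top $u_i$. By (A3) again, it preserves the order of the list $u_1,\dots,u_\lambda$.

The domain of $f$ is an initial segment of this list, and its range is $u_{m+1},\dots,u_\lambda$. Therefore $f(u_i)=u_{i+m}$ for all $i\le\lambda-m$. Since $V$-related tiles agree on being right, every row has length $m$. The rows form a picture beginning with $x$. ∎

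### 5.3 Grid Lemma

Let $n\ge2$, and let $m\ge3$ be odd. The digraph $\Gamma$ has as vertices the *cells* $(i,j)$, for $1\le i\le n$ and $1\le j\le m$, with row $1$ at the top. Its edges are as follows.

* The *helix* visits all cells row by row, from $(1,1)$ to $(n,m)$. It consists of *horizontal* edges $(i,j)\to(i,j+1)$ and *seams* $(i,m)\to(i+1,1)$.
* The *snake* visits all cells from $(n,m)$ to $(1,1)$. It traverses the columns $m,m-1,\dots,1$, the odd ones upwards and the even ones downwards. It consists of *vertical* edges and of $m-1$ *turns* from one column to the next.
* There are two *loops*, at $(n,m)$ and at $(1,1)$.

The *tour* is the closed walk made of the helix, the loop at $(n,m)$, the snake and the loop at $(1,1)$. Seams, turns and loops are called *special*. There are $n+m$ special edges.

**Lemma 5.4 (Grid Lemma).**

1. *Every simple cycle of $\Gamma$ has exactly one special edge.*
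2. *If a simple walk has ends $(1,1)$ and $(n,m)$, in either order, and contains a turn, then it is the snake.*

*Proof.* Let $P$ be a simple cycle, or a simple walk with these ends. Suppose first that $P$ contains the turn from column $j+1$ to column $j$. Name the cells of these two columns so that the snake runs
$$a_{n-1}\to\dots\to a_0\to b_0\to\dots\to b_{n-1}.$$
The horizontal edges between the columns are $b_i\to a_i$. The only cells here that can carry a loop or be an end of $P$ are $a_{n-1}$, when $j+1=m$, and $b_{n-1}$, when $j=1$.

Let $a_r,\dots,a_0,b_0,\dots,b_{r'}$ be the longest part of the displayed walk around the turn that lies in $P$. If $r<n-1$, then $P$ enters $a_r$ by $b_r\to a_r$. So it omits $b_r\to b_{r+1}$, and $r'\le r$. If $r'<n-1$, then $P$ leaves $b_{r'}$ by $b_{r'}\to a_{r'}$, and likewise $r\le r'$. It follows that $r=r'$.

If $P$ contains $b_r\to a_r$, then $P$ is the cycle closed by this edge, and its only special edge is the turn. Otherwise $r=n-1$, so $P$ contains all vertical edges of both columns. It must then also contain the preceding turn, if $j+1<m$, and the next turn, if $j>1$. Repeating the argument at these turns, we find that $P$ contains the whole snake. The snake visits every cell and there is no edge $(1,1)\to(n,m)$, so $P$ is the snake.

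It remains to consider a simple cycle with no turn and no loop. It has a seam, because horizontal and vertical edges alone form no cycle. Deleting its seams leaves disjoint walks from column $1$ to column $m$, each meeting each column in an interval. Horizontal edges keep the row, so these walks have the same vertical order in every column. Seams preserve vertical order as well. So the highest walk is followed on the cycle by itself, and there is only one seam. ∎

### 5.4 Rigidity Lemma

Let $\Pi=(d_{i,j})$ be an $n\times m$ picture with $n\ge2$, with $m\ge3$ odd, and with $N\mid n+m$. Give each edge of $\Gamma$ a *weight* in $\mathbb Z_M$ as follows.

* Modulo $N$, special edges weigh $1$ and all others weigh $0$.
* Modulo $\rho$, each loop weighs $1$, the first turn of the snake weighs $-2$, and all others weigh $0$.

The tour has weight $0$. Give the cell $(i,j)$ the colour $(d_{i,j},\epsilon,a,b)$, where $\epsilon={\uparrow}$ iff $j$ is odd, and where $a$ and $b$ are the weights of the tour up to its visits to the cell on the helix and on the snake. Between these two visits the tour uses exactly one loop, and possibly the first turn. So $b-a\equiv\pm1\pmod\rho$, and this is a junction colour.

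Each edge of $\Gamma$ now determines a link $e$. Helix edges give row links, snake edges give down, up and turn links, and loops give switches. In each case $\ell_e$ is congruent modulo $M$ to the weight of the edge.

Let $T_\Pi$ be the transition system obtained by subdividing each edge into $\ell_e$ transitions, and let $\Omega$ be the subdivided tour. The system itself is unlabelled, but the construction provides a *canonical* colouring of it and a canonical run of $\Omega^\omega$. By Lemma 5.4,
$$\text{every simple cycle of }T_\Pi\text{ has length}\equiv1\pmod N. \tag{2}$$

**Lemma 5.5 (Rigidity Lemma).** *If $(T_\Pi,h,w)\vDash\gamma$, then $h$ colours $T_\Pi$ canonically and $w$ is a suffix of $\Omega^\omega$. Consequently, $\phi_N$ is valid on $T_\Pi$.*

*Proof.* Let $y_0y_1\cdots$ be the run of $w$. Choose $t<t'$ with $(w_t,y_t)=(w_{t'},y_{t'})$ and $t'-t$ least. Let $W$ be the closed walk $w_t\cdots w_{t'}$, read cyclically. Each step raises the potential by $1$, so $M$ divides the length of $W$.

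If a state occurs twice on $W$, then by minimality the run is at two different nodes of the same colour. These must be $c_A$ and $c_B$ for some $c$. Thus:

(∗) A state repeated on $W$ has a junction colour, and it splits $W$ into two closed walks of lengths $\equiv\pm1\pmod\rho$.

*Step 1: $W$ is $\Omega$, up to rotation.* Junction colours are never consecutive in a run, so by (∗) no transition occurs twice on $W$. Hence $W$ comes from a closed walk of $\Gamma$ of weight $0$ with no repeated edge. Considering its weight modulo $\rho$, we see that it contains either all or none of the two loops and the first turn.

If it contains none, all its closed subwalks weigh $0$ modulo $\rho$. Then $W$ is a simple cycle by (∗). Its length is divisible by $N$, contrary to (2).

So it consists of the two loops, a walk $P_A$ from $(1,1)$ to $(n,m)$, and a walk $P_B$ back. A closed subwalk of $P_A$ or $P_B$ would weigh $0$ or $-2$ modulo $\rho$. Since $\rho\ge5$, (∗) shows that both walks are simple. One of them contains the first turn, so by Lemma 5.4 it is $P_B$ and it is the snake. Only helix edges remain for $P_A$, so $P_A$ is the helix.

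*Step 2: the colouring is canonical.* Every cell occurs twice on $W$, so it has a junction colour. Consider an edge of $\Gamma$ with link $e$. While $W$ traverses it, the run goes from a main node to a main node, along links of total length $\ell_e<2\Lambda$. Every link has length at least $\Lambda$, and the lengths are distinct. So the run follows exactly the link $e$. Since $W$ visits every state, the colouring is canonical.

*Step 3: the whole path.* Two edges leave a cell of colour $c$. The link of one starts at $c_A$, and the link of the other at $c_B$. The edge by which $w$ enters the cell determines the node that the run reaches, and hence the edge by which $w$ leaves. This is the next edge of the tour. So $w$ is a suffix of $\Omega^\omega$.

*Step 4: validity.* Let $p,q,p',q'$ have arbitrary values. (A1) holds because only $(1,1)$ has a colour in $Z$. (A2) holds because the snake visits every cell. The antecedent of (A3) provides cells $(i,j)$, $(i+1,j)$, $(i',j')$, $(i'+1,j')$ that satisfy $p$, $q$, $p'$, $q'$ respectively. The helix orders $(i,j)$ and $(i',j')$ in the same way as the two cells below them, so the consequent holds. ∎

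### 5.5 Undecidability Theorem

**Theorem 5.6 (Undecidability Theorem).** *For every $N\geq2$, the formula $\phi_N$ has the form $G(c_1\vee\dots\vee c_r)\to\sigma_N$, with the $c_i$ atoms and $\sigma_N$ Sahlqvist. Both $\{\psi:\phi_N\vDash_l\psi\}$ and $\{\psi:\phi_N\vDash_g\psi\}$ are $\Pi^0_1$-complete.*

*Proof.* The upper bound is Corollary 4.2. If $k\notin\mathsf{Halt}$, then $\neg\xi_{x_k}$ is a local consequence of $\phi_N$ by Lemma 5.3, and hence a global one.

If $k\in\mathsf{Halt}$, Lemma 5.1 gives a picture $\Pi$ that begins with $x_k$ and has dimensions as in Sec. 5.4. The system $T_\Pi$ validates $\phi_N$ by Lemma 5.5. Under the canonical colouring, with $r_j$ true only at the $j$th cell of the helix, the path $\Omega^\omega$ satisfies $\xi_{x_k}$. So $\neg\xi_{x_k}$ is neither a global nor a local consequence. ∎

The freedom in the choice of $N$ lets us show that tameness is the exact boundary.

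**Theorem 5.7 (Dichotomy Theorem).** *Let $\phi_0$ be an LTL formula.*

1. *If $\phi_0$ is tame, then every formula valid on exactly the same lassos has decidable sets of local and of global consequences.*
2. *Otherwise, some formula valid on exactly the same lassos has $\Pi^0_1$-complete sets of local and of global consequences.*

*Proof.* The tautologies are the formulas valid on all lassos. So tameness depends only on the lassos that validate a formula, and the first claim follows from Theorem 4.4.

For the second, take $N$ and $m_0$ from Lemma 3.2. With new atoms $z,z_0,z_1,\dots$, put
$$\tau=X^{m_0-1}(z\wedge XG\neg z),\qquad \kappa_r=z_0\wedge\bigwedge_{0<i<r}\neg z_i\wedge G\bigwedge_{i<r}\big(z_i\leftrightarrow Xz_{(i+1)\bmod r}\big).$$
On a path $w$, the formula $\tau$ can be made true iff $w_{m_0-1}$ does not occur later. The formula $\kappa_r$ can be made true iff any two occurrences of the same state are at a distance divisible by $r$. Define
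$$\phi'=\Big(\bigvee_{r\mid N,\ r>1}\kappa_r\Big)\to\phi_0,\qquad\phi''=\tau\to X^{m_0}\phi_N,\qquad\phi=\phi'\wedge\phi''.$$

*Lassos.* The lasso $L_{m,n}$ refutes $\phi'$ iff it refutes $\phi_0$ and $\gcd(n,N)>1$. By Lemma 3.2, this happens iff it refutes $\phi_0$.

Suppose it refutes $\phi''$. Then $m\ge m_0$ because of $\tau$. Also, $\gamma$ holds from time $m_0$, so some state of the cycle is coloured by an inner node. The run returns to this node after $n$ steps, whence $M\mid n$. By Lemma 3.2, the lasso refutes $\phi_0$. Hence $\phi$ and $\phi_0$ are valid on the same lassos.

*Hardness.* Let $\psi_k=\neg(\tau\wedge X^{m_0}\xi_{x_k})$.

Suppose $k\in\mathsf{Halt}$. Take $T_\Pi$ as in Theorem 5.6 and add a chain of $m_0$ new states leading to $(1,1)$. The resulting system refutes $\psi_k$ at the start of the chain. It validates $\phi''$, since every path is in $T_\Pi$ from time $m_0$ on. On any path, the first repetition of a state closes a simple cycle. By (2), no $\kappa_r$ with $r\mid N$ and $r>1$ can hold, so the system validates $\phi'$ too. Thus $\phi\nvDash_g\psi_k$.

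Suppose $k\notin\mathsf{Halt}$, and let a path $w$ of some system falsify $\psi_k$. Let $T'$ be the subsystem formed by the states and transitions of $w_{m_0}w_{m_0+1}\cdots$. It does not contain $w_{m_0-1}$, and it refutes $\neg\xi_{x_k}$ at $w_{m_0}$. By Lemma 5.3, some path $w'$ of $T'$ from $w_{m_0}$ falsifies $\phi_N$ under some assignment. Make $z$ true only at $w_{m_0-1}$. Then $w_0\cdots w_{m_0-1}w'$ falsifies $\phi''$, so $\phi$ is refuted at $w_0$. Thus $\phi\vDash_l\psi_k$.

So $k\mapsto\psi_k$ reduces the complement of $\mathsf{Halt}$ to both sets of consequences, and Corollary 4.2 gives the upper bound. ∎

## 6 Conclusions

We studied the conditions that LTL formulas impose on transition systems when atoms are assigned to states. The Sahlqvist formulas of Li and Belardinelli have decidable sets of consequences, and so do all tame formulas. One disjunction of atoms under $G$ in the antecedent is enough to rule out any effective axiomatization. Still, finite systems always suffice for counterexamples, in contrast with Thomason's result for modal logic.

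Theorem 5.7 does not say that every non-tame formula has undecidable consequences. A natural test case is $F(p\leftrightarrow Xp)$: is the set of LTL formulas valid on all finite transition systems without even simple cycles decidable? We also leave open the exact complexity of consequence between Sahlqvist formulas.

## References

[1] R. Armoni, L. Fix, A. Flaisher, O. Grumberg, N. Piterman, A. Tiemeyer and M. Y. Vardi. Enhanced vacuity detection in linear temporal logic. *CAV*, 2003.

[2] M. Bojańczyk, C. David, A. Muscholl, T. Schwentick and L. Segoufin. Two-variable logic on data words. *ACM Transactions on Computational Logic* 12(4), 2011.

[3] J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 6, 1960.

[4] B. Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. *Information and Computation* 85, 1990.

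[5] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, Marcel Dekker, 1997.

[6] D. Figueira and M. Romero. Conjunctive regular path queries under injective semantics. *PODS*, 2023. arXiv:2304.06232.

[7] T. French. Quantified propositional temporal logic with repeating states. *TIME-ICTL*, 2003.

[8] T. Johnson, N. Robertson, P. D. Seymour and R. Thomas. Directed tree-width. *Journal of Combinatorial Theory, Series B* 82, 2001.

[9] L. Lamport. What good is temporal logic? *IFIP Congress*, 1983.

[10] F. Laroussinie, L. Leclercq and A. Sangnier. QLTL model-checking. *CSL*, LIPIcs 288, 35:1–35:18, 2024.

[11] F. Laroussinie and N. Markey. Quantified CTL: Expressiveness and complexity. *Logical Methods in Computer Science* 10(4:17), 2014.

[12] R. Li and F. Belardinelli. A Sahlqvist-style correspondence theorem for Linear-time Temporal Logic. arXiv:2206.05973, 2022.

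[13] N. Robertson, P. D. Seymour and R. Thomas. Permanents, Pfaffian orientations, and even directed circuits. *Annals of Mathematics* 150, 1999.

[14] H. Sahlqvist. Completeness and correspondence in the first and second order semantics for modal logic. *Proceedings of the Third Scandinavian Logic Symposium*, 1975.

[15] S. K. Thomason. Reduction of second-order logic to modal logic. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 21, 1975.

[16] M. Y. Vardi and P. Wolper. Reasoning about infinite computations. *Information and Computation* 115, 1994.
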